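# Tight Limits on Safe Perplexity Reduction with Bounded Lookahead for LLM Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token joint decoding (MTJD) and its assisted variants look several tokens ahead in order to reach lower perplexity than single-token decoding. We determine how much of this improvement can be made safe. Consider outputs of fixed length $N$ over $V$ tokens, and measure expected negative log-likelihood in base $V$. A decoder is $\Lambda$-safe if on no model does it lose more than $\Lambda$ to a baseline such as multinomial sampling, top-$k$ sampling or greedy decoding. For $0\le\Lambda\le N-2K$, the most that a $\Lambda$-safe decoder with lookahead $K$ can save on any model is

$$2K+2\sqrt{\Lambda(N-2K)}-\Lambda,$$

up to an additive $6\log_V N+7$. In particular, a decoder with sublinear lookahead that never loses to the baseline improves perplexity by only a factor $1+o(1)$, even on its most favorable model. The bound allows unlimited computation and an auxiliary model with the same lookahead. It is attained by guarded MTJD, which switches from the baseline to MTJD at a random time. With multinomial sampling as the baseline, we also find the trade-off on each fixed full-support $n$-gram model on which sampling is suboptimal. It is a power law with a model-dependent exponent, and when $K\to\infty$ one decoder attains it to first order on all these models.

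## 1 Introduction

Large language models (LLMs) are usually decoded one token at a time. Speculative decoding (Leviathan et al., 2023) makes this faster and leaves the output distribution unchanged. Qin et al. (2025) aim to improve the output as well. Their multi-token joint decoding (MTJD) selects a block of tokens by its joint likelihood. Their assisted variants, MTAD and MMTAD, approximate MTJD with a small auxiliary model. They report lower perplexity and better task scores, and their Corollary 3.3 states that greedy MTJD has lower perplexity than greedy decoding on long outputs.

The proof of that corollary compares the two decoders after the same context. On a long output, however, each decoder creates its own contexts, and a likely block can lead to an unpredictable continuation. Example 3.1 below shows that MTJD can lose a perplexity factor of almost $V$ in this way. One might hope to repair this with randomization, a stricter verification rule, more candidates or a more accurate auxiliary model.

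In this work we determine how far any such repair can go while the lookahead stays bounded. We show that a saving on one model forces a loss on another, and we compute the trade-off. The losing model is a simple modification of the winning one, drawn from a family that does not depend on the decoder.

Our contributions are as follows. Savings and losses are expected negative log-likelihoods in base $V$.

1. We prove a lower bound on the worst-case loss of every decoder with lookahead $K$, in terms of its saving on any single model (Theorem 3.3). A decoder that loses on no model saves at most $2K+4\log_V N+7$ over the whole output.
2. We construct guarded MTJD, which matches this bound up to a logarithmic additive term for every length, lookahead and loss budget (Theorem 3.4).
3. We find the trade-off against multinomial sampling for each full-support $n$-gram model on which sampling is suboptimal, with safety still required on all models (Theorem 4.1). Our two bounds agree to first order when $K\to\infty$.
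4. We show that if the decoder is not told the output length, then no finite lookahead suffices: the only such decoder that never loses to the baseline in the limit is the baseline itself (Theorem 3.2).

These results concern worst-case guarantees. They are consistent with the improvements that Qin et al. measure on particular LLMs.

## 2 Preliminaries

### 2.1 Decoding and Perplexity

**Models.** The vocabulary is $\{0,\dots,V-1\}$ with $V\ge2$, and $\log$ has base $V$. The output length is $N\ge2$. A model $p$ assigns a next-token distribution to every prefix. We call the distributions $p(\cdot\mid x_{1:t-1})$ those at *position* $t$. Write

$$\ell_t=-\log p(x_t\mid x_{1:t-1}),\qquad L_n=\sum_{t\le n}\ell_t,\qquad L=L_N .$$

The perplexity of an output is $V^{L/N}$. The perplexity of a randomized decoder is the geometric mean $V^{\mathbb E L/N}$. A position with a uniform distribution costs $1$, and a deterministic position costs $0$. In asymptotic statements $V$ is fixed.

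**Baselines.** The baseline $B$ draws each token from $\mathcal T\circ p(\cdot\mid x_{1:t-1})$ for a fixed warping $\mathcal T$. We assume that $\mathcal T$ is *sharpening*: $\mathcal T\mu$ is supported within the support of $\mu$, and the ratio $r=\mathcal T\mu/\mu$ satisfies $r(u)\ge r(v)$ whenever $\mu(u)>\mu(v)>0$. This covers multinomial sampling, top-$k$ and top-$p$ sampling, temperatures at most $1$, and greedy decoding.

Let $u,v$ be independent samples from $\mu$, and let $\zeta$ be nonincreasing. Expanding $\mathbb E[(r(u)-r(v))(\zeta(\mu(u))-\zeta(\mu(v)))]\le0$ gives

$$\mathbb E_{u\sim\mathcal T\mu}\,\zeta(\mu(u))\le\mathbb E_{u\sim\mu}\,\zeta(\mu(u)).\tag{1}$$

Taking $\zeta(y)=1/y$, we obtain

$$\mathbb E_B\big[V^{\ell_t-1}\mid x_{1:t-1}\big]\le1.\tag{2}$$

### 2.2 Lookahead and Safety

A decoder $A$ assigns to each model a distribution over the length-$N$ sequences of positive probability. We place no limit on its computation.

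**Definition 2.1 (Lookahead).** Let $1\le K\le N$. A decoder has *lookahead $K$* if, for every $t$, the law of its first $t$ tokens depends only on the model's distributions at positions up to $t+K-1$.

Such a decoder may inspect every prefix down to that depth, including prefixes on branches that it did not take. MTJD with blocks of at most $K$ tokens has lookahead $K$. MTAD and MMTAD with draft length $\gamma$ have lookahead at most $\gamma+1$ in both the target and the auxiliary model, for every beam width and threshold.

**Definition 2.2 (Gain and safety).** The *gain* of $A$ on $p$ is

$$G_A(p)=\mathbb E_BL-\mathbb E_AL .$$

For $\Lambda\ge0$, the decoder is *$\Lambda$-safe* if $G_A(p)\ge-\Lambda$ for every model $p$.

A gain of $gN$ divides the baseline's perplexity by $V^g$.

## 3 Methodology

We first show that MTJD can lose to the baseline. We then bound the gain of every safe decoder, and finally construct a decoder that attains the bound. Proofs not given here are in Appendix A.

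### 3.1 Multi-Token Joint Decoding Can Lose

Greedy MTJD with block length $K$ repeatedly emits the most likely block of $K$ tokens.

**Example 3.1.** Let $K\ge2$, and let $P$ be a multiple of $K$. The model generates independent periods of $P$ tokens. A period starts with $00$, $01$ or $10$, with probabilities $0.3$, $0.3$ and $0.4$. The next $K-2$ tokens are $0$. The remaining $P-K$ tokens are uniform if the period began with $1$, and are $0$ otherwise.

Greedy decoding begins each period with $0$ and pays $\log(10/3)$ for the period. Greedy MTJD begins it with $10$ and pays $\log(5/2)+P-K$. As $N\to\infty$, the perplexity of MTJD divided by that of greedy decoding tends to

$$(3/4)^{1/P}\,V^{1-K/P}.$$

This is arbitrarily close to $V$ for large $P$. Corollary 3.3 of Qin et al. therefore needs an assumption on the model when each decoder is scored on its own output.

The same difficulty affects every decoder that is not told $N$. An *anytime decoder with finite lookahead* outputs an infinite sequence, and for each $t$ the law of its first $t$ tokens depends only on the positions up to some finite $n(t)\ge t$. Write $G_A^N(p)=\mathbb E_BL_N-\mathbb E_AL_N$. Let $\Delta$ be the supremum, over $p$ and $t$, of the total variation distance between the first $t$ tokens of $A$ and those of $B$.

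**Theorem 3.2.** *Let $A$ be an anytime decoder with finite lookahead. Every model has $\limsup_N G_A^N(p)/N\le\Delta$. For every $\Delta'<\Delta$, some model has $\lim_N G_A^N(p)/N\le-\Delta'$.*

So the worst asymptotic loss is at least the best asymptotic gain. A decoder with no asymptotic loss has $\Delta=0$ and coincides with the baseline.

### 3.2 Lower Bound on the Worst-Case Loss

A decoder that knows $N$ can do better. Its risk shrinks as the end approaches, and it can use early savings to cover later risks. With $S=N-2K$, define

$$F_1(N,K,\Lambda)=\begin{cases}2K+2\sqrt{\Lambda S}-\Lambda,&\Lambda\le S,\\ N,&\Lambda>S.\end{cases}$$

The first expression equals $N-(\sqrt S-\sqrt\Lambda)^2$.

**Theorem 3.3.** *For every sharpening baseline, every $\Lambda$-safe decoder $A$ with lookahead $K$, and every model $p$,*

$$G_A(p)\le F_1(N,K,\Lambda)+4\log N+7 .$$

The intuition is as follows. Suppose that the decoder has left the baseline with probability $\delta$ by time $t$. It can foresee further savings of about $\delta K$, while about $N-t-K$ unseen positions may turn against it. The difference $\delta(N-2K-t)$ must be covered by $\Lambda$ and by the savings already made. This limits how fast the savings can compound.

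The proof has to address two further issues. First, the cost of one token is unbounded. We pass the costs through a queue that releases at most one unit per step and has a logarithmic backlog under the baseline. Second, the decoder can react when it sees that the model has changed. We design the end of the new model to cancel the released cost of the tokens chosen during this reaction.

**Scope of the bound.** The losing models agree with $p$ up to some position. After that they alternate between uniform and deterministic distributions at most twice, at places computed in one pass over the earlier token costs. Appendix A.2 also proves two extensions.

- If $p$ has full support, it suffices to assume safety on full-support models.
- The decoder may use an auxiliary model $q$ with $\|\log p(\cdot\mid x)-\log q(\cdot\mid x)\|_\infty\le U$, as in Qin et al. The bound holds for every $U\ge0$, provided that the decoder has lookahead $K$ in both models and is $\Lambda$-safe on all such pairs.

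### 3.3 Guarded Multi-Token Joint Decoding

Guarded MTJD follows the baseline and switches to greedy MTJD at a random time. At each step it commits as much switching probability as it can certify to be safe. It uses a block length $k\le K$ and a fixed tie-breaking rule. Pseudocode is in Appendix B.

**Branches.** The decoder generates a baseline sample $X$, and keeps extending it even after a switch. For $1\le j\le N$, the branch $Y^j$ consists of $X_{1:j-1}$ followed by greedy MTJD with blocks of $k$ tokens. The last block is shortened to end at $N$.

**Certified margins.** At time $t$ the visible positions end at $n_t=\min(N,t+K-1)$. For $j\le t$, let $v=v(j,t)$ be the end of the last block of $Y^j$ that lies within this range. Then $t\le v\le n_t$ and $n_t-v<k$. Define

$$M_{j,t}=L_{n_t}(X)-L_v(Y^j)-(N-v).\tag{3}$$

Costs are nonnegative, and a most likely block of $i$ tokens costs at most $i$. Hence $M_{j,t}$ is nondecreasing in $t$. Its final value is $M_{j,N}=L(X)-L(Y^j)$.

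**Switching.** Set $\delta_0=0$. At time $t$, let $\alpha_t$ be the largest number in $[0,1-\delta_{t-1}]$ such that

$$\Lambda+\sum_{j\le t}\alpha_jM_{j,t}\ge0,\tag{4}$$

and put $\delta_t=\delta_{t-1}+\alpha_t$. The choice $\alpha_t=0$ is always feasible because the margins are nondecreasing. The decoder draws one independent uniform $\xi\in(0,1)$ and moves to $Y^t$ at the first $t$ with $\delta_t\ge\xi$. If there is no such $t$, it outputs $X$.

**Theorem 3.4.** *For every sharpening baseline, guarded MTJD has lookahead $K$ and is $\Lambda$-safe. With $k=1$ and a suitable tie-breaking rule, there is a model on which its gain is at least*

$$F_1(N,K,\Lambda)-6\log N-7 .$$

Dividing Theorems 3.3 and 3.4 by $N$ gives the trade-off per token.

**Corollary 3.5.** *Let $K/N\to\kappa\in[0,\tfrac12]$ and $\Lambda/N\to\lambda$, and let $g\in[0,1]$. There are $\Lambda$-safe decoders with lookahead $K$ that gain at least $(g-o(1))N$ on some model if and only if*

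$$\sqrt\lambda+\sqrt{1-g}\ \ge\ \sqrt{1-2\kappa}.$$

An obvious $0$-safe decoder follows the baseline and then chooses its last $K$ tokens jointly. It gains at most $K$. Up to the logarithmic term, the optimum is $\min(2K,N)$.

## 4 Model-by-Model Analysis

Theorem 3.3 is tight on a model that offers a saving of almost one unit per token. When the available saving is smaller, it compounds more slowly, and the trade-off is stricter.

In this section the baseline is multinomial sampling with no warping. Let $p$ be a fixed full-support $n$-gram model: its next-token distribution depends only on the last $d\ge0$ tokens, starting from a fixed prompt, and all its probabilities are positive. Let $h$ be its entropy rate. Let $h_*$ be the least mean cost of a cycle in its transition graph, and put

$$a=h-h_*\in[0,1].$$

The most likely sequence, which is the output of MTJD with block length $N$, gains $aN+O_p(1)$. Here $O_p$ hides constants that depend only on $p$. For $a>0$ and $S=N-(1+a)K$, define

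$$F_a(N,K,\Lambda)=\begin{cases}a(1+a)K+(1+a)\,\Lambda^{\frac1{1+a}}S^{\frac a{1+a}}-\Lambda,&\Lambda\le S,\\ aN,&\Lambda>S.\end{cases}$$

At $a=1$ this is the function of Section 3.2.

**Theorem 4.1.** *Let the baseline be multinomial sampling, and let $p$ be a full-support $n$-gram model with $a>0$. The following hold for all $N$, $K$ and $\Lambda$.*

1. *Every $\Lambda$-safe decoder with lookahead $K$, even one designed for $p$, has*
$$G_A(p)\le F_a(N,K,\Lambda)+O_p\big(\sqrt{N\ln N}\big).$$
2. *Guarded MTJD with $k=\min(K,\lceil\sqrt N\rceil)$ has*
$$G_A(p)\ge F_a(N,K,\Lambda)-O_p\big(\sqrt{N\ln N}+N/K\big).$$

Guarded MTJD is given neither $a$ nor $d$. When $K\to\infty$, it is therefore optimal to first order on all these models at once. Safety still refers to all models, and the losing models in the proof need not be $n$-gram models.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $K=o(N)$ and $\beta\in[0,1]$. A decoder that gains at least $(\beta-o(1))aN$ on $p$ loses at least*

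$$\big((1-\sqrt{1-\beta})^2-o(1)\big)N$$

*on some model.*

For instance, suppose that a decoder with sublinear lookahead obtains three quarters of the available improvement on one such model. Then on another model its perplexity is at least $V^{1/4-o(1)}$ times that of sampling. This holds however small the fixed number $a>0$ is.

## 5 Related Work

**Likelihood-Seeking Decoding.** The closest work is that of Qin et al. (2025), whose comparison of MTJD with single-token decoding motivates our question. Jinnai et al. (2023) study beam search with lookahead. Trauger and Tewari (2025) study when lookahead decoders are consistent for sequence-level losses. Gareev et al. (2024) compare locally and globally normalized decoding. Zenn and Geiping (2026) observe that sequence-level power sampling increases expected log-probability, whereas local methods do not come with such global guarantees. That deeper lookahead can hurt is also known in heuristic search (Bulitko et al., 2003), and Example 3.1 is an instance of this. To our knowledge, the trade-off between gain and worst-case loss over all decoders with a given lookahead has not been determined before.

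**Limits of Speculative Decoding.** Yin et al. (2024) relate rejection probability to distribution bias. Pankratov and Alistarh (2025) bound the number of tokens produced per target call under deterministic drafting. Those results limit speed. Ours hold with any number of target calls.

**Safety Relative to a Baseline.** Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) study prediction with almost no loss relative to a benchmark. There, an action does not change which actions are available later, whereas an emitted token fixes the context for the rest of the output. Merlis et al. (2024) compare agents with and without reward lookahead when the reward distributions are known.

Rule (4) uses two known ideas. Conservative bandits (Wu et al., 2016) spend an accumulated surplus on risky actions. The threat-based policies of El-Yaniv et al. (2001) act so that a guarantee survives the worst continuation. The queue in our lower bound is the recursion of Lindley (1952).

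## 6 Conclusion

We determined, up to a logarithmic additive term, the largest saving in negative log-likelihood that is compatible with a given lookahead and a given worst-case loss. For fixed vocabulary size, a constant-factor perplexity improvement with no loss on any model requires lookahead proportional to the output length. A guarantee of this kind for MTJD, MTAD or MMTAD with short drafts must therefore assume something about the model beyond its closeness to the auxiliary model. Guarded MTJD shows that the bounds are tight, but it maintains up to $N$ branches and is not proposed as a fast decoder.

## A Proof

Throughout, $a\in(0,1]$, $S=N-(1+a)K$, and $y_+=\max(y,0)$.

### A.1 The Trade-off Function

For $w,s\ge0$, let

$$\psi(w,s)=\inf_{z\ge1}\Big(wz^a+\frac{as}z\Big)=\begin{cases}(1+a)\,w^{\frac1{1+a}}s^{\frac a{1+a}},&w\le s,\\ w+as,&w\ge s.\end{cases}$$

This function is nondecreasing in both arguments. It is always at most $w+as$, by taking $z=1$. It is always at least $(1+a)w^{1/(1+a)}s^{a/(1+a)}$, which is the infimum over all $z>0$.

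For $w\ge0$ and real $s$, let

$$\Phi(w,s)=aN+\inf_{z\ge1}\Big(w(z^a-1)-as\big(1-\tfrac1z\big)\Big).\tag{5}$$

Then $\Phi(w,s)=\psi(w,s)-w+a(N-s)$ for $s\ge0$, and $\Phi(w,s)=aN$ for $s\le0$. Hence

$$F_a(N,K,\Lambda)=\Phi(\Lambda,S)=\Phi(\Lambda,S_+)\le aN .$$

By (5), $\Phi$ is nonincreasing and $1$-Lipschitz in $s$, and concave in $w$. For $s\le N$ and $\varepsilon\ge0$, concavity and the formula for $\psi$ give

$$\Phi(w+\varepsilon,s)-\Phi(w,s)\le\Phi(\varepsilon,s)-\Phi(0,s)\le2\,\varepsilon^{\frac1{1+a}}N^{\frac a{1+a}}.\tag{6}$$

**Lemma A.1.** *Let $w\ge0$, $s\ge1$ and $w'=w+a\min(1,w/s)$. Then*

$$\psi(w',s-1)\le\psi(w,s)\qquad\text{and}\qquad\psi(w',s)\ge\psi(w,s+1).$$

*Proof.* If $w=0$, all four values are zero. If $w\ge s$, then $\psi(w',s-1)=w+as=\psi(w,s)$, and $\psi(w',s)=w+a(s+1)\ge\psi(w,s+1)$.

Suppose that $0<w<s$, and take $z=(s/w)^{1/(1+a)}$. Since $z^aw/s=1/z$,

$$\psi(w',s-1)\le w'z^a+\frac{a(s-1)}z=wz^a+\frac{as}z=\psi(w,s).$$

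Also $1+a/s\ge(1+1/s)^a$, so $w's^a\ge w(s+1)^a$. Therefore

$$\psi(w',s)\ge(1+a)(w's^a)^{\frac1{1+a}}\ge(1+a)\big(w(s+1)^a\big)^{\frac1{1+a}}=\psi(w,s+1).\qquad\square$$

### A.2 The General Lower Bound

**Lemma A.2.** *Fix a model $p$, a real number $b$, and numbers $c,J,\eta\ge0$. Suppose that a function $\varphi$ from prefixes to $[0,c]$ satisfies*

$$e_t:=\ell_t-b+\varphi(x_{1:t})-\varphi(x_{1:t-1})\ge0$$

*on all prefixes of positive probability. Define $Q_0=0$ and $Q_t=(Q_{t-1}+e_t-a)_+$, and suppose that $\mathbb E_B(Q_n-J)_+\le\eta$ for all $n\le N$.*

*Let $\rho=0$ if $a=1$ and $\rho=1$ otherwise, and put $\varepsilon=\eta+c+\rho$. Then every $\Lambda$-safe decoder with lookahead $K$ has*

$$G_A(p)\le\Phi(\Lambda+\varepsilon,S)+2J+2+\eta+c .$$

*Proof.* **Step 1: bounded costs.** Let $f_t=\min(a,Q_{t-1}+e_t)\in[0,a]$. This is a function of $x_{1:t}$, and $Q_t=Q_{t-1}+e_t-f_t$. Summing over $t$ gives

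$$L_n=nb+\varphi(\emptyset)-\varphi(x_{1:n})+\sum_{u\le n}f_u+Q_n.\tag{7}$$

With both decoders running on $p$, put

$$g_t=\mathbb E_Bf_t-\mathbb E_Af_t\le a,\qquad W_t=\Lambda+\varepsilon+\sum_{u\le t}g_u .$$

Since $Q_N\ge0$ and $\mathbb E_BQ_N\le J+\eta$, equation (7) gives

$$G_A(p)\le\sum_{t\le N}g_t+J+\eta+c.\tag{8}$$

**Step 2: the losing models.** Let $R=\lfloor S-J\rfloor-1$, and fix $t$ with $1\le t\le R$. Put

$$s=R-t+1,\qquad n=t+K-1 .$$

Then $1\le s\le S-J-t$, and so

$$aK+J+s\le N-K-t=N-n-1.\tag{9}$$

On prefixes $x_{1:n}$ of positive probability, define

$$C=\sum_{u=t+1}^n(a-f_u)+\big(J-\min(Q_n,J)\big)+(s+a)\Big(1-\frac{f_t}a\Big).$$

Each term is nonnegative, and $C\le a(K-1)+J+s+a\le N-n-1$ by (9).

For $\theta\in[0,1]$, let $p^\theta$ agree with $p$ at positions up to $n$. After a prefix $x_{1:n}$ of positive probability, it continues as follows.

- The next $\lfloor C\rfloor$ positions are uniform.
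- Any remaining positions before $N$ put all their mass on token $0$.
- Position $N$ is uniform if $C-\lfloor C\rfloor>\theta$, and puts all its mass on $0$ otherwise.

After a prefix $x_{1:n}$ of probability zero, let all positions be uniform. Every sequence of positive probability under $p^\theta$ has total cost

$$L_n+\lfloor C\rfloor+\mathbf 1\{C-\lfloor C\rfloor>\theta\}.\tag{10}$$

**Step 3: applying safety.** The first $n$ tokens of the baseline have the same law under $p^\theta$ as under $p$. Let $\mathbb E'$ denote expectation over the first $n$ tokens of $A$ on $p^1$. We claim that

$$\mathbb E'[L_n+C]-\mathbb E_B[L_n+C]\le\Lambda+\rho.\tag{11}$$

If $a<1$, apply safety to $p^1$, on which (10) lies between $L_n+C-1$ and $L_n+C$.

If $a=1$, then (9) gives $n+K-1\le N-1$. The models $p^\theta$ differ only at position $N$, so the law of the decoder's first $n$ tokens does not depend on $\theta$. The average of (10) over uniform $\theta$ is $L_n+C$. Averaging the safety inequalities therefore proves (11) with $\rho=0$.

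By (7) and the definition of $C$,

$$L_n+C=\text{constant}+\sum_{u<t}f_u-\frac sa f_t+(Q_n-J)_+-\varphi(x_{1:n}).$$

The terms $f_{t+1},\dots,f_n$ have canceled. The first $t$ tokens of $A$ have the same law on $p^1$ as on $p$, because these models agree through position $t+K-1$. Thus the left side of (11) is at least

$$-\sum_{u<t}g_u+\frac sa g_t-\eta-c .$$

It follows that $g_t\le aW_{t-1}/s$. Together with $g_t\le a$, this gives

$$W_t\le W_{t-1}+a\min\Big(1,\frac{W_{t-1}}{R-t+1}\Big)\qquad(1\le t\le R).\tag{12}$$

**Step 4: solving the recursion.** Suppose that $R\ge1$. Let $w_t$ solve (12) with equality, starting from $w_0=\Lambda+\varepsilon$. The right side of (12) is increasing in $W_{t-1}$ on the whole real line, so $W_t\le w_t$. By Lemma A.1,

$$w_R=\psi(w_R,0)\le\psi(w_{R-1},1)\le\dots\le\psi(\Lambda+\varepsilon,R).$$

Using $g_t\le a$ for $t>R$, we obtain $\sum_{t\le N}g_t\le\Phi(\Lambda+\varepsilon,R)$. This also holds when $R\le0$, since the right side is then $aN$.

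Finally, $R>S-J-2$, so $\Phi(\Lambda+\varepsilon,R)\le\Phi(\Lambda+\varepsilon,S)+J+2$. Substituting in (8) proves the lemma. $\square$

**Full support.** In the tail of $p^\theta$, replace each point mass by its mixture with weight $\omega>0$ on the uniform distribution. Every sequence then costs at least (10). By (1) with $\zeta=-\log$, the baseline's expected extra cost is at most $N$ times the entropy of this mixture. So (11), and hence the bound on $g_t$, holds with an error that vanishes as $\omega\to0$. The numbers $g_u$ do not depend on $\omega$, so (12) follows. If $p$ has full support, all the models used now have full support.

**Auxiliary models.** Given a pair $(p,q)$, let $q^\theta$ agree with $q$ through position $n$ and with $p^\theta$ afterward. The pair $(p^\theta,q^\theta)$ satisfies the same bound $U$, where equal zero probabilities count as agreeing. The new pairs agree with $(p,q)$ through position $n$ and with each other through position $N-1$. These are the only facts about lookahead used in Step 3.

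### A.3 Proof of Theorem 3.3

Apply Lemma A.2 with $a=1$, $b=c=0$ and $\varphi=0$, so that $e_t=\ell_t$. Unrolling the queue gives, for any $a$,

$$Q_n=\max\Big(0,\ \max_{j\le n}\sum_{u=j}^n(e_u-a)\Big).\tag{13}$$

By (2), $\mathbb E_BV^{\sum_{u=j}^n(\ell_u-1)}\le1$ for every $j$. Markov's inequality and a union bound give $\Pr_B(Q_n>y)\le NV^{-y}$ for $y\ge0$. With $J=2\log N+1$,

$$\mathbb E_B(Q_n-J)_+\le\frac{NV^{-J}}{\ln V}=\frac1{NV\ln V}\le\frac1N.\tag{14}$$

We may therefore take $\eta=\varepsilon=1/N$. By (6), $\Phi(\Lambda+1/N,S)\le F_1+2$. Lemma A.2 now gives

$$G_A(p)\le F_1+2+(4\log N+2)+2+\tfrac1N\le F_1+4\log N+7.\qquad\square$$

### A.4 Proof of Theorem 3.2

Use the queue of Section A.3. Each $f_t$ is a $[0,1]$-valued function of the first $t$ tokens, so $g_t\le\Delta$. Inequality (8) does not use safety. Together with (14), it gives $G_A^N(p)\le\Delta N+2\log N+2$, which proves the first claim.

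For the second claim, choose $p$, $t$ and a set $E$ of length-$t$ prefixes with $\Pr_A(E)-\Pr_B(E)\ge\Delta'$. Let $p'$ agree with $p$ through position $n=n(t)$. At all later positions, let it be uniform if $x_{1:t}\in E$ and deterministic otherwise. Both probabilities of $E$ are unchanged. On sequences of positive probability,

$$L_N=L_n+(N-n)\mathbf 1_E ,$$

and $L_n$ takes finitely many finite values. Hence $G_A^N(p')/N\to\Pr_B(E)-\Pr_A(E)\le-\Delta'$. $\square$

### A.5 Proof of Theorem 3.4

**Lookahead and safety.** The first $t$ output tokens are determined by $\xi$, by $X_{1:n_t}$, and by the model's distributions at positions up to $n_t$. So the decoder has lookahead $K$.

Given $X$, the output is $Y^j$ with probability $\alpha_j$, and is $X$ with the remaining probability. Thus $G_A(p)=\mathbb E\,\Gamma$, where

$$\Gamma=\sum_{j\le N}\alpha_jM_{j,N}.$$

By (4) at $t=N$, we always have $\Gamma\ge-\Lambda$, which proves safety. We also always have $\Gamma\ge-N$, because $Y^j$ shares its first $j-1$ tokens with $X$ and pays at most $N-j+1$ for the rest.

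The next lemma bounds the gain from below.

**Lemma A.3.** *Let $J\ge0$. Suppose that, with probability at least $1-1/N$ over $X$,*

$$M_{j,t}\ge a(n_t-j+1)-(N-n_t)-J\qquad\text{for all }j\le t\le N.\tag{15}$$

*Then guarded MTJD gains at least $F_a(N,K,\Lambda)-3J-4$.*

*Proof.* Fix an $X$ that satisfies (15), and put $W_t=\Lambda+a\sum_{u\le t}\delta_u$. Since $\sum_j\alpha_j(N-j+1)=\sum_{u\le N}\delta_u$, condition (15) at $t=N$ gives

$$\Gamma\ge W_N-\Lambda-J.\tag{16}$$

Let $t_0=N-K+1$ and $R=\max(1,\lceil S+J\rceil+1)$. For $t\le t_0$ we have $n_t=t+K-1$, and (15) gives

$$M_{j,t}\ge a(t-j)-(S+J+1-t)\ge a(t-j)-(R-t).\tag{17}$$

Since $\sum_{j\le t}\alpha_j(t-j)=\sum_{u<t}\delta_u$, the left side of (4) is at least $W_{t-1}-\delta_t(R-t)$. If $\delta_t<1$, the maximality of $\alpha_t$ forces equality in (4). Therefore

$$\delta_t\ge\min\Big(1,\frac{W_{t-1}}{R-t}\Big)\qquad\text{for }1\le t\le\min(t_0,R-1).$$

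For these $t$, Lemma A.1 gives $\psi(W_t,R-t)\ge\psi(W_{t-1},R-t+1)$. Iterating, and using $\psi(w,s)\le w+as$, we get

$$W_t\ge\psi(\Lambda,R)-a(R-t)\qquad\text{for }0\le t\le\min(t_0,R-1).\tag{18}$$

*Case $R\le t_0$.* By (17), $M_{R,R}\ge0$, so $\delta_t=1$ for all $t\ge R$. Using (18) at $t=R-1$,

$$W_N=W_{R-1}+a(N-R+1)\ge\psi(\Lambda,R)+a(N-R).$$

*Case $R>t_0$.* Then $\lceil S+J\rceil>N-K$, so $S+J>N-K$, which means that $aK<J$. Using (18) at $t=t_0$,

$$W_N\ge W_{t_0}\ge\psi(\Lambda,R)+a(N-R)-a(K-1).$$

In both cases $W_N-\Lambda\ge\Phi(\Lambda,R)-J$. Since $R\le S_++J+2$, we have $\Phi(\Lambda,R)\ge F_a-J-2$. By (16),

$$\Gamma\ge F_a-3J-2 .$$

The right side is at most $N$. On the remaining event, of probability at most $1/N$, we have $\Gamma\ge-N$. Taking expectations therefore loses at most $2$ more. $\square$

**A model that attains the bound.** Some token is chosen by the baseline with probability at most $1/V$ when the next-token distribution is uniform. Relabel it as $0$, take $k=1$, and break the branches' ties in favor of $0$. Let $J=\lceil2\log N\rceil$. Define $p$ to be uniform unless the last $J$ generated tokens are all $0$, in which case the next token is $0$ with probability one.

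Until it first produces $J$ consecutive zeros, the baseline draws independent tokens. It produces such a run with probability at most $NV^{-J}\le1/N$. If it does not, then $L_n(X)=n$ for all $n$.

The branch $Y^j$ emits only zeros from position $j$ on, so $L_n(Y^j)\le j-1+J$. Since $k=1$, we have $v=n_t$ in (3). Thus (15) holds with $a=1$. By Lemma A.3, the gain is at least

$$F_1-3J-4\ge F_1-6\log N-7.\qquad\square$$

### A.6 Proof of Theorem 4.1

Let $\sigma_t$ be the state after $t$ tokens, that is, the last $d$ tokens of the context. The transition graph has one edge for each state and token, weighted by the cost of that token. Every state can be reached from every other in $d$ steps. We use three facts.

**Concentration.** The chain is finite and irreducible, and $h$ is the stationary mean cost. The Poisson equation therefore has a solution: there is a function $\chi$ on states such that

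$$\ell_t-h+\chi(\sigma_t)-\chi(\sigma_{t-1})$$

is a martingale difference sequence under $B$. It is bounded in absolute value by some $D=O_p(1)$. By Azuma's inequality, a sum of at most $N$ consecutive terms exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2ND^2))$. A union bound over intervals gives a number $J_1=O_p(\sqrt{N\ln N})$ such that, with probability at least $1-1/N$,

$$\Big|\sum_{u=j}^n(\ell_u-h)\Big|\le J_1\qquad\text{for all }j\le n\le N.\tag{19}$$

The martingale property also gives $\mathbb E_BL=hN+O_p(1)$.

**A potential.** Let $\varphi(\sigma)$ be the minimum of $\sum(\ell-h_*)$ over all finite walks from $\sigma$, including the empty walk. It is finite because no cycle has a negative sum. Prepending an edge to an optimal walk shows that

$$\ell_t-h_*+\varphi(\sigma_t)-\varphi(\sigma_{t-1})\ge0 .$$

Add a constant so that $\varphi$ takes values in $[0,c]$, with $c=O_p(1)$. In particular, every output costs at least $h_*N-c$.

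**Likely blocks.** From any state, one can walk to a cycle of mean cost $h_*$ and then follow it. Hence a most likely block of $i$ tokens costs at most $h_*i+c'$, with $c'=O_p(1)$. With the two facts above, this also shows that the most likely sequence gains $aN+O_p(1)$.

*Part 1.* Apply Lemma A.2 with $b=h_*$ and this $\varphi$. Since $a=h-h_*$,

$$\sum_{u=j}^n(e_u-a)=\sum_{u=j}^n(\ell_u-h)+\varphi(\sigma_n)-\varphi(\sigma_{j-1}).$$

By (13), on the event (19) we have $Q_n\le J:=J_1+c$ for all $n$. We always have $Q_n=O_p(N)$. So we may take $\eta=O_p(1)$, and then $\varepsilon=O_p(1)$. Since $a/(1+a)\le1/2$, inequality (6) gives $\Phi(\Lambda+\varepsilon,S)\le F_a+O_p(\sqrt N)$. Lemma A.2 now proves the claim.

*Part 2.* Between positions $j$ and $v$, the branch $Y^j$ consists of at most $N/k+1$ most likely blocks. Since $h_*\ge0$ and $v\le n_t$,

$$L_v(Y^j)\le L_{j-1}(X)+h_*(n_t-j+1)+c'(N/k+1).$$

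On the event (19),

$$L_{n_t}(X)\ge L_{j-1}(X)+h(n_t-j+1)-J_1 .$$

Also $N-v\le N-n_t+k$. Substituting these bounds in (3) proves (15) with

$$J=J_1+c'(N/k+1)+k=O_p\big(\sqrt{N\ln N}+N/K\big).$$

Lemma A.3 completes the proof. $\square$

### A.7 Proof of Corollary 4.2

Fix $\lambda\in[0,1]$, and suppose that the decoder is $\lambda N$-safe for infinitely many $N$. For $z\ge1$ we have $z^a-1\le a(z-1)$. Since $S/N\to1$, equation (5) gives

$$\frac{F_a(N,K,\lambda N)}{aN}\le1+\inf_{z\ge1}\Big(\lambda(z-1)-1+\frac1z\Big)+o(1)=1-(1-\sqrt\lambda)^2+o(1).$$

By Theorem 4.1, $\beta\le1-(1-\sqrt\lambda)^2$, that is, $\lambda\ge(1-\sqrt{1-\beta})^2$. For every smaller $\lambda$ and all large $N$, the decoder therefore loses more than $\lambda N$ on some model. $\square$

## B Pseudocode of Guarded MTJD

**Input:** model $p$, baseline $B$, length $N$, lookahead $K$, block length $k\le K$, budget $\Lambda$.

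1. Draw $\xi$ uniformly from $(0,1)$, and set $\delta_0=0$.
2. For $t=1,\dots,N$:
   1. Extend the baseline sample $X$ through position $n_t=\min(N,t+K-1)$.
   2. Start the branch $Y^t$ from $X_{1:t-1}$.
   3. Extend each $Y^j$ with $j\le t$ by all its MTJD blocks that end by position $n_t$, and compute $M_{j,t}$ from (3).
   4. Take the largest $\alpha_t\in[0,1-\delta_{t-1}]$ that satisfies (4), and set $\delta_t=\delta_{t-1}+\alpha_t$.
   5. If $\delta_t<\xi$, emit $X_t$. Otherwise emit $Y^j_t$, where $j$ is the least index with $\delta_j\ge\xi$.
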